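\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\bs{\boldsymbol}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{{\bs{\alpha}}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}

\begin{document}

\title{A Short Proof of the Convergence Rate for Estimating the Mean Function of Functional Data via Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent \textit{Abstract:} We give an elementary, self-contained proof of the convergence rate stated by Wang, Cao and Shang for the sparse ReLU network estimator of a functional mean. The approximation error is bounded by interpolating the coefficients of local Taylor polynomials, which leaves only one fixed polynomial to approximate. The stochastic error is bounded by one union bound. The argument applies to every architecture allowed in the original theorem, and it lowers the power of the logarithm from six to two. It covers all cases of that theorem except one, in which the curves have no random variation and the eigenvalue exponent exceeds one. There we show by example that the original statement is false.

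\vspace{9pt} \noindent \textit{Key words and phrases:} Functional data analysis; least squares; partition of unity; rate of convergence; sparse ReLU networks.
\end{quotation}

\section{Introduction}

In functional data analysis (FDA), each of $n$ subjects contributes a random curve or image, recorded with noise at $N$ points of $[0,1]^d$. Subjects are independent, but measurements on the same subject are correlated. Wang, Cao and Shang \cite{WCS} estimate the mean function $f_0$ by fitting a sparse ReLU network $\widehat f$ to the pointwise averages. Their Theorem 1 states that, with $m=nN^{\varrho}$,
\begin{equation}\label{EQ:original}
P\left\{\|\widehat f-f_0\|_N^2\le c\,m^{-\frac{\theta}{\theta+1}}\log^6 m\right\}>\left(1-\frac2m\right)^{\lceil\log m\rceil+1}.
\end{equation}
Here $\|\cdot\|_N$ is the empirical norm, $\theta$ measures the smoothness of $f_0$ relative to its intrinsic dimension, and the normalized covariance matrix has eigenvalues $O(N^{-\varrho})$. This paper proves (\ref{EQ:original}) from first principles.

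\subsection{Related literature}

The closest work is that of Schmidt-Hieber \cite{SH}, who treated independent observations and from whom \cite{WCS} takes both the function class and the approximation bound. The proof of (\ref{EQ:original}) is in a supplement to \cite{WCS} that we have not seen, so our account of it rests on the main text. For repeated measurements at random locations, network estimators were studied by Yan, Yao and Zhou \cite{YYZ} and by Li \cite{Li}. The latter also imports its approximation bound from \cite{SH}.

That bound, Theorem 5 of \cite{SH}, carries much of the work. Following Yarotsky \cite{Y17}, it builds a bump at every grid point from approximate multiplications, and then approximately multiplies each bump by a Taylor polynomial. Every grid point costs a logarithmic number of weights. The sparsity assumed in \cite{WCS} leaves no room for this logarithm, so direct substitution gives the squared error $m^{-\theta/(\theta+1)}\log^{\theta}m$. This is too large for (\ref{EQ:original}) when $\theta>6$. The construction also needs a large enough constant in the depth.

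Other constructions use fewer multiplications. Petersen and Voigtlaender \cite{PV} work at fixed depth with approximate cutoffs, and measure the error in $L^p$, $p<\infty$. Kohler and Langer \cite{KL}, Lu et al.\ \cite{Lu} and Nagler \cite{Nagler} obtain uniform bounds, sharp in the last case, for fully connected networks. They locate the cell containing the input, retrieve its Taylor coefficients, and then repair the result near cell boundaries.

\subsection{Our contributions}

Our main simplification is a change in the order of summation. Let $\{\phi_{\bk}\}$ be a piecewise linear partition of unity, and write the local Taylor polynomials as $P_{\bk}(\bx)=\sum_{\ba}c_{\bk,\ba}\bx^{\ba}$. Then
\begin{equation}\label{EQ:swap}
\sum_{\bk}\phi_{\bk}(\bx)P_{\bk}(\bx)=\sum_{\ba}A_{\ba}(\bx)\,\bx^{\ba},
\qquad A_{\ba}=\sum_{\bk}c_{\bk,\ba}\,\phi_{\bk}.
\end{equation}
A network of fixed depth computes each $A_{\ba}$ exactly. The right side is one fixed polynomial in $\bx$ and the $A_{\ba}(\bx)$, and only that polynomial has to be approximated. There are no approximate bumps, no cell to locate, no boundary region to repair and no logarithm to lose. The statistical step uses a single finite net, without chaining or peeling. The only outside facts in the proof are Taylor's theorem, Markov's inequality and the Gaussian tail bound.

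The building blocks are known, and we prove each in the form needed. The sawtooth approximation of a square is due to \cite{Y17}, and its fixed-depth version to \cite{PV}. The partition of unity consists of the spike functions of \cite{Y18}, which were combined with Taylor polynomials in \cite{YZ}. A common monomial basis is used in \cite{PV,SH}. Trading large weights for extra layers is standard; see \cite{EPGB}. The rounding and least squares arguments are fixed-design versions of Lemmas 5 and 4 of \cite{SH}. What we add is the short route through (\ref{EQ:swap}), the factor $\log^2m$ in place of $\log^6m$, and a necessary correction to the range of $\varrho$.

Sections \ref{SEC:net} and \ref{SEC:model} describe the networks and the data. Section \ref{SEC:main} states the theorem and gives two examples concerning $\varrho$, and Section \ref{SEC:disc} contains closing remarks. The complete proof is in Section \ref{SEC:proof}.

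\section{Review of ReLU Networks}\label{SEC:net}

Let $\sigma(x)=\max(x,0)$, applied to vectors coordinatewise, and let $\sigma_{\mathbf v}(\by)=\sigma(\by-\mathbf v)$. A network with $L$ hidden layers and widths $\mathbf p=(d,p_1,\ldots,p_L,1)$ computes
\[
f(\bx)=\mathbf W_L\sigma_{\mathbf v_L}\mathbf W_{L-1}\cdots\mathbf W_1\sigma_{\mathbf v_1}\mathbf W_0\bx .
\]
Its parameters are the entries of the weight matrices $\mathbf W_l$ and of the shifts $\mathbf v_l$. As in \cite{WCS}, the class $\mathcal F=\mathcal F(L,\mathbf p,s,F)$ consists of those $f$ that have at most $s$ nonzero parameters and satisfy
\[
\max_{0\le l\le L}\big(\|\mathbf W_l\|_\infty+|\mathbf v_l|_\infty\big)\le1,\qquad \|f\|_N\le F .
\]
The first two norms are maximum-entry norms, and $\mathbf v_0=0$. The empirical norm comes from the inner product $\langle f,g\rangle_N=N^{-1}\sum_{j}f(\bX_j)g(\bX_j)$ on the design points.

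For a cube $D\subset\mathbb R^t$ and $r=\lceil\beta\rceil-1$, the H\"older ball $\mathcal C_t^\beta(D,K)$ is defined by
\[
\sum_{|\ba|<\beta}\|\partial^{\ba}g\|_\infty+\sum_{|\ba|=r}\sup_{\bx\ne\by}\frac{|\partial^{\ba}g(\bx)-\partial^{\ba}g(\by)|}{|\bx-\by|_\infty^{\beta-r}}\le K .
\]
This is the convention of \cite{SH}. For integer $\beta$, the definition in \cite{WCS} can also be read with $r=\beta$. The derivatives of order $\beta$ then have bounded oscillation, so on a given cube they are bounded by the mean value theorem, and only constants change below.

The class $\mathcal G(q,\mathbf d,\mathbf t,\bs\beta,\mathbf K)$ consists of the real functions $g_q\circ\cdots\circ g_0$ on $[0,1]^d$, where
\[
g_i=(g_{ij})_j:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}},\qquad |a_i|,|b_i|\le K_i,
\]
and each $g_{ij}$ is a function of $t_i$ coordinates that lies in $\mathcal C_{t_i}^{\beta_i}([a_i,b_i]^{t_i},K_i)$. Put
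\[
\beta_i^*=\beta_i\prod_{k=i+1}^q(\beta_k\wedge1),\qquad \theta=\min_{0\le i\le q}\frac{2\beta_i^*}{t_i}.
\]

\section{The Functional Data Model}\label{SEC:model}

The design points $\bX_1,\ldots,\bX_N$ form an equally spaced grid in $[0,1]^d$, whose mesh tends to zero as $N\to\infty$. We observe
\[
Y_{ij}=f_0(\bX_j)+\eta_i(\bX_j)+\tau(\bX_j)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N .
\]
The $\eta_i$ are centered Gaussian processes whose covariance $G$ is a Mercer kernel, and so is continuous. The $\varepsilon_{ij}$ are standard normal, and all the $\eta_i$ and $\varepsilon_{ij}$ are independent. Let $\overline Y(\bX_j)=n^{-1}\sum_iY_{ij}$. The estimator $\widehat f$ is any minimizer of $\|\overline Y-f\|_N$ over $\mathcal F$.

Write $Z=\overline Y-f_0$, a centered Gaussian vector indexed by the design. For any $f^*\in\mathcal F$, expanding $\|\overline Y-\widehat f\|_N^2\le\|\overline Y-f^*\|_N^2$ gives the usual basic inequality
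\begin{equation}\label{EQ:basic}
\|\widehat f-f_0\|_N^2\le\|f^*-f_0\|_N^2+2\langle Z,\widehat f-f^*\rangle_N .
\end{equation}

\section{Main results: Convergence Rate of the Estimator}\label{SEC:main}

We write $\log$ for the logarithm to base two and $\ln$ for the natural logarithm. Let $\lambda_{1,N}$ be the largest eigenvalue of $\mathbf C_N=[G(\bX_j,\bX_{j'})/N]_{j,j'=1}^N$. The assumptions are those of \cite{WCS}.
\begin{description}
\item[(A1)] $f_0\in\mathcal G(q,\mathbf d,\mathbf t,\bs\beta,\mathbf K)$.
\item[(A2)] $|\tau|\le\bar\tau$ on $[0,1]^d$, for a constant $\bar\tau$.
\item[(A3)] $\lambda_{1,N}=O(N^{-\varrho})$, for a constant $\varrho\ge0$.
\item[(A4)] With $m=nN^\varrho$, we have $L\asymp\log m$, $\ s\asymp\min_{1\le l\le L}p_l\asymp m^{1/(\theta+1)}$ and $F\ge\max(\|\mathbf K\|_\infty,1)$.
\end{description}
In \cite{WCS}, Assumption (A3) also asks that the eigenvalues of $G$ be summable, which we do not use. The constants in (A4) may be any positive numbers. Below, $C$ and the constants in $O(\cdot)$ and $\lesssim$ depend only on the parameters of $\mathcal G$, the constants in (A2)--(A4), and an upper bound for $G(\bx,\bx)$. They do not depend on $n$, $N$, $F$ or $f_0$.

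\begin{theorem}\label{THM:rate}
Suppose that (A1)--(A4) hold and $m>2$.
\begin{enumerate}
\item[(i)] With probability at least $1-2/m$,
\[
\|\widehat f-f_0\|_N^2\le C\,(1+N^{\varrho-1})\,m^{-\frac{\theta}{\theta+1}}\log^2m .
\]
\item[(ii)] If $G\not\equiv0$ or $\varrho\le1$, then $1+N^{\varrho-1}\le2$. Consequently (\ref{EQ:original}) holds with $c=2C$, and with $c=1$ once $\log^4m\ge2C$.
\end{enumerate}
\end{theorem}

In \cite{WCS}, the constant $c$ is said to depend only on $\mathbf t$, $\mathbf d$ and $\bs\beta$. Part (ii) gives this for large $m$. For fixed $m$ a dependence on $\mathbf K$ is unavoidable, because the networks are then uniformly bounded while $f_0$ may be a large constant.

The next two examples explain the role of $\varrho$. Neither is needed for the proof.

\subsection{Example 1}

Let $G\not\equiv0$ be fixed. By continuity, $G$ is bounded below by a positive constant on $D\times D$ for some small cube $D$, and $D$ contains a positive proportion of the grid for large $N$. Testing $\mathbf C_N$ on the indicator of $D$ gives $\liminf_N\lambda_{1,N}>0$. Thus (A3) holds only with $\varrho=0$. This applies also to the Bernoulli kernel in Example 1 of \cite{WCS}, for which decay is asserted: the term $j=1$, $k=0$ of the eigenvalue formula there does not depend on $N$.

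Positive exponents arise when the correlation length shrinks with $N$. The proof of part (i) allows $G$ to depend on $N$, provided that its diagonal stays bounded. For $0<\varrho\le1$ and the grid of spacing $N^{-1/d}$, take the triangular covariance
\[
G(\bx,\bx')=\prod_{k=1}^d\sigma\big(1-N^{\varrho/d}|x_k-x_k'|\big).
\]
Each row of $\mathbf C_N$ has at most $3^dN^{1-\varrho}$ nonzero entries, all in $[0,1/N]$. Hence $\lambda_{1,N}\le3^dN^{-\varrho}$, and (\ref{EQ:original}) holds with this $\varrho$.

\subsection{Example 2}

The only case outside part (ii) is $G\equiv0$ with $\varrho>1$. It satisfies (A3), but no estimator can satisfy (\ref{EQ:original}) there in general. Take $d=1$, $q=0$, $K_0=1$ and $\tau\equiv1$, and choose $\theta=2\beta_0$ so large that $\varrho\theta/(\theta+1)>1$. Let $N\to\infty$ with $n=\lceil\log N\rceil$, and put $\mu=(nN)^{-1/2}$. The error bound in (\ref{EQ:original}) is then $o(\mu^2)$. So the probability of $\{\|\widehat f\|_N<\mu/2\}$ would tend to one under $f_0\equiv0$ and to zero under $f_0\equiv\mu$. However, the two laws of the data are Gaussian with identity covariance and means at distance one. Their total variation distance is less than $1/2$, a contradiction.

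\section{Discussion}\label{SEC:disc}

The proof separates the roles of the assumptions. Within-subject correlation affects the rate only through the variance bound (\ref{EQ:variance}) below. Approximation needs only a bounded number of layers, and the remaining layers serve to keep the weights small. One of the two logarithms in Theorem \ref{THM:rate} comes from the depth prescribed in (A4), and the other from the width. We do not claim that the power two is optimal.

\section{Supplementary Material: Proofs}\label{SEC:proof}

\subsection{Approximation error}

Let $S\ge2$ be an integer. By an \emph{$S$-network} we mean a ReLU network, with an additive constant allowed in the output, that has $O(1)$ inputs, outputs and layers, $O(S)$ units and nonzero parameters, and all parameters bounded by $S^{O(1)}$. The implied constants never depend on $S$.

A value $y$ can be carried through a layer as $\sigma(y)-\sigma(-y)$. Hence composing $O(1)$ $S$-networks, or placing them side by side, gives an $S$-network. The maximum $\max(x,y)=x+\sigma(y-x)$ is a network of bounded size. So is $y\mapsto a+\sigma(y-a)-\sigma(y-b)$, which clips $y$ to $[a,b]$.

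\begin{lemma}\label{LEM:poly}
Fix a polynomial $Q$, a cube $D$ and an integer $r\ge1$. Some $S$-network approximates $Q$ uniformly on $D$ with error $O(S^{-r})$. The constants depend only on $Q$, $D$ and $r$.
\end{lemma}

\begin{proof}
Let $u(x)=x(1-x)$ on $[0,1]$. Let $I$ and $T$ be the piecewise linear functions with knots $k/S$ such that $I(k/S)=u(k/S)$ and $T(k/S)=k\bmod2$. Both have the form $\sum_{k=0}^{S-1}c_k\sigma(x-k/S)$ with $|c_k|\le2S$, so both are $S$-networks. On $[k/S,(k+1)/S]$,
\[
u(x)-I(x)=\Big(x-\frac kS\Big)\Big(\frac{k+1}S-x\Big)=S^{-2}u(T(x)).
\]
Since $T$ maps $[0,1]$ to itself, we can iterate this identity. It follows that the $S$-network $\sum_{j=0}^{r-1}S^{-2j}I\circ T^{\circ j}$ is within $S^{-2r}$ of $u$. By an affine change of variable, the lemma holds for $x^2$ on any fixed interval.

The polynomials for which the lemma holds on $D$ form a vector space containing the affine functions. This space is closed under squaring, because an approximant takes values in a fixed interval and can be fed to the network for $x^2$. Since $4PQ=(P+Q)^2-(P-Q)^2$, the space is closed under products, so it contains every polynomial.
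\end{proof}

\begin{lemma}\label{LEM:holder}
Let $D=[a,b]^t$ with $|a|,|b|\le K$, and let $g\in\mathcal C_t^\beta(D,K)$. Some $S$-network approximates $g$ uniformly on $D$ with error $O(S^{-\beta/t})$. The constants depend only on $t$, $\beta$ and $K$.
\end{lemma}

\begin{proof}
For $\bz\in\mathbb R^t$ let
\[
\phi(\bz)=\sigma\Big(1-\max_i\sigma(z_i)-\max_i\sigma(-z_i)\Big).
\]
This is a network of bounded size, and it vanishes when $|\bz|_\infty\ge1$. It equals the length of the interval $\{u\in[0,1):0\le z_i+u<1\text{ for all }i\}$. Thus, for $U$ uniform on $[0,1)$, the number $\phi(\bz-\bk)$ is the probability that $\lfloor z_i+U\rfloor=k_i$ for all $i$. In particular, $\sum_{\bk\in\mathbb Z^t}\phi(\bz-\bk)=1$.

Put $M=\lceil S^{1/t}\rceil$ and $\phi_{\bk}(\bx)=\phi(M\bx-\bk)$. Keep the $O(S)$ indices $\bk$ for which $\phi_{\bk}$ is positive at some point $\by_{\bk}\in D$. Let $P_{\bk}(\bx)=\sum_{|\ba|<\beta}c_{\bk,\ba}\bx^{\ba}$ be the Taylor polynomial of $g$ at $\by_{\bk}$. Its coefficients are $O(1)$, since $\by_{\bk}$ and the derivatives of $g$ are bounded.

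If $\bx\in D$ and $\phi_{\bk}(\bx)>0$, then $|\bx-\by_{\bk}|_\infty\le2/M$, so Taylor's theorem gives $|g(\bx)-P_{\bk}(\bx)|\lesssim M^{-\beta}$. Averaging with the weights $\phi_{\bk}(\bx)$ and using (\ref{EQ:swap}), we get
\[
\Big|g(\bx)-\sum_{|\ba|<\beta}A_{\ba}(\bx)\,\bx^{\ba}\Big|\lesssim S^{-\beta/t},\qquad \bx\in D .
\]
The map $\bx\mapsto(\bx,(A_{\ba}(\bx))_{\ba})$ is an $S$-network, built from $O(S)$ parallel copies of $\phi$. It sends $D$ into a fixed cube, because $A_{\ba}(\bx)$ is an average of the $c_{\bk,\ba}$. Compose it with the network of Lemma \ref{LEM:poly} for $Q(\bx,\mathbf c)=\sum_{|\ba|<\beta}c_{\ba}\bx^{\ba}$ and $r=\lceil\beta/t\rceil$.
\end{proof}

\begin{lemma}\label{LEM:approx}
Under (A1) and (A4), some $f^*\in\mathcal F$ satisfies $\|f^*-f_0\|_\infty^2\lesssim m^{-\theta/(\theta+1)}$.
\end{lemma}

\begin{proof}
For bounded $m$ take $f^*=0$. So assume that $m$ is large, and let $2\le S\le m$.

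\emph{Composition.} Approximate each $g_{ij}$ by Lemma \ref{LEM:holder}, and clip the result to the range of $g_{ij}$, which does not increase the error. The resulting maps $h_i$ take values in the domains of their successors. Hence $h=h_q\circ\cdots\circ h_0$ is an $S$-network with $|h|\le K_q\le F$. Let $e_i$ be the uniform distance between $h_i\circ\cdots\circ h_0$ and $g_i\circ\cdots\circ g_0$, and put $e_{-1}=0$. Since $g_i$ is H\"older continuous with exponent $\beta_i\wedge1$, we have $e_i\lesssim S^{-\beta_i/t_i}+e_{i-1}^{\beta_i\wedge1}$. By subadditivity of $x\mapsto x^{\beta_i\wedge1}$,
\begin{equation}\label{EQ:comp}
\|h-f_0\|_\infty=e_q\lesssim\sum_{i=0}^qS^{-\beta_i^*/t_i}\lesssim S^{-\theta/2}.
\end{equation}

\emph{Rescaling.} Replace the output of $h$ by a last hidden layer, numbered $\ell=O(1)$, that holds $\sigma(h)$ and $\sigma(-h)$. Choose $B=S^{O(1)}$, $B\ge2$, such that all parameters are bounded by $B/2$. Divide each weight matrix by $B$ and the shift in layer $l$ by $B^l$. All parameters are now bounded by $1/2$, and by homogeneity of $\sigma$, layer $\ell$ holds $B^{-\ell}\sigma(\pm h)$.

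The remaining layers restore the factor $B^\ell$. Put $\gamma=B^{\ell/(L-\ell+1)}$ and $w=\lceil2\gamma\rceil$. Both are $O(1)$, because $\log B\lesssim\log m\lesssim L$ and $L\ge2\ell$ for large $m$. Replace each of the two units of layer $\ell$ by a group of $w$ copies. Give each of the layers $\ell+1,\ldots,L$ two groups of $w$ units with zero shifts. Connect each group fully to its successor with weights $\gamma/w\le1/2$, and connect the last two groups to the output with weights $\gamma/w$ and $-\gamma/w$. Each of these $L-\ell+1$ steps multiplies by $\gamma$, so the output is $\sigma(h)-\sigma(-h)=h$.

This network has exactly $L$ hidden layers, widths $O(S)$, and $O(S+L)$ nonzero parameters, all bounded by $1/2$. Take $S=\lfloor\kappa m^{1/(\theta+1)}\rfloor$ with a small constant $\kappa\in(0,1]$. By (A4), and since $L=o(s)$, the network lies in $\mathcal F$ after padding with zero units. By (\ref{EQ:comp}) we may take $f^*=h$.
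\end{proof}

\subsection{Stochastic error}

\begin{lemma}\label{LEM:net}
Under (A4), there is a finite set $\mathcal N$ of functions, with $\ln|\mathcal N|\lesssim s\log^2m$, such that every $f\in\mathcal F$ is within $m^{-2}$ of a member of $\mathcal N$, uniformly on $[0,1]^d$.
\end{lemma}

\begin{proof}
A unit whose incoming weights and shift all vanish outputs zero and can be deleted. So every $f\in\mathcal F$ can be written with $s$ units in each hidden layer. Each unit, including the output, then has at most $b=s+d+1$ parameters, all in $[-1,1]$. By induction, the values in layer $l$ are bounded by $b^l$.

Round every parameter toward zero to a multiple of $\epsilon$. The largest change $\Delta_l$ in layer $l$ satisfies $\Delta_0=0$ and $\Delta_l\le b\Delta_{l-1}+\epsilon b^l$. Hence the output changes by at most $\epsilon(L+1)b^{L+1}$. Choose $\epsilon$ to make this equal to $m^{-2}$, and let $\mathcal N$ be the set of rounded networks. Each is specified by $s$ pairs consisting of a position and a value. There are at most $(L+1)b^2$ positions and $3/\epsilon$ values, so
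\[
\ln|\mathcal N|\le s\ln\{3(L+1)b^2/\epsilon\}\lesssim s(L\log b+\log m)\lesssim s\log^2m .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{THM:rate}}

(i) For a fixed function $h$ with vector of values $\mathbf h=(h(\bX_j))_j$,
\begin{equation}\label{EQ:variance}
\mathrm{Var}\langle Z,h\rangle_N=\frac{\mathbf h^\top\mathbf C_N\mathbf h}{nN}+\frac{\|\tau h\|_N^2}{nN}\le v\|h\|_N^2,
\end{equation}
where $v=(\lambda_{1,N}+\bar\tau^2/N)/n\lesssim(1+N^{\varrho-1})/m$. Also $E\|Z\|_N^2\le V$, where $V=\sup_{\bx}G(\bx,\bx)+\bar\tau^2$.

Take $f^*$ from Lemma \ref{LEM:approx} and $\mathcal N$ from Lemma \ref{LEM:net}, and put $H=\ln(m|\mathcal N|)$. By the Gaussian tail bound and a union bound, with probability at least $1-1/m$,
\[
\langle Z,f-f^*\rangle_N\le\sqrt{2vH}\,\|f-f^*\|_N\qquad\text{for all }f\in\mathcal N .
\]
By Markov's inequality, $\|Z\|_N^2\le Vm$ with probability at least $1-1/m$. Suppose that both events occur.

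Write $R=\|\widehat f-f_0\|_N$, $a=\|f^*-f_0\|_N$ and $\delta=m^{-2}$. Choose $f\in\mathcal N$ within $\delta$ of $\widehat f$, so that $\|f-f^*\|_N\le R+a+\delta$. Splitting $\widehat f-f^*=(f-f^*)+(\widehat f-f)$ in (\ref{EQ:basic}) gives
\begin{align*}
R^2&\le a^2+2\sqrt{2vH}\,(R+a+\delta)+2\delta\sqrt{Vm}\\
&\le a^2+\tfrac12(R^2+a^2+\delta^2)+12vH+2\delta\sqrt{Vm},
\end{align*}
where we used $2\sqrt{2vH}\,y\le y^2/2+4vH$ three times. Hence $R^2\lesssim a^2+vH+1/m$. Since $a^2\lesssim m^{-\theta/(\theta+1)}$ and $H\lesssim m^{1/(\theta+1)}\log^2m$, this proves (i).

(ii) If $G\not\equiv0$, then $G(\bx_0,\bx_0)>0$ for some $\bx_0$. The eigenvalue $\lambda_{1,N}$ is at least the diagonal entry of $\mathbf C_N$ at the grid point nearest to $\bx_0$. So $\liminf_NN\lambda_{1,N}>0$, and (A3) forces $\varrho\le1$. Thus $N^{\varrho-1}\le1$ under either hypothesis. Finally, $1-2/m>(1-2/m)^{\lceil\log m\rceil+1}$ and $\log m>1$, so (i) gives (\ref{EQ:original}) with the stated constants. \qed

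\end{document}
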